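# Simultaneous Pulls in Diffusion Bandits with Interacting Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $d$-armed bandits whose arms are independent one-dimensional diffusions and whose rewards may depend on the states of all the arms. For Brownian arms and every $d\ge3$, we construct a bounded smooth reward whose unique optimal strategy pulls $d-1$ arms simultaneously, at prescribed rates, during all but an arbitrarily small fraction of the discounted time. The number $d-1$ is best possible. If the rewards are bounded and continuous and the arms are uniformly nondegenerate with smooth bounded coefficients, then some optimal weak strategy pulls at most $d-1$ arms at almost every time. For two arms, that strategy can be taken to be strong.

**Table of contents**

1. Introduction
2. The bandit model with interacting rewards
3. A set that forces simultaneous pulls
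4. Solution to the associated bandit problem
5. Occupation measures
6. One arm can always rest
7. Two-armed bandits
8. Future research

## 1. Introduction.

**1.1.** In Mandelbaum's formulation [16] of the continuous bandit, a strategy is a process $T=(T_1,\dots,T_d)$ that records the time given to each arm. Its derivative $\dot T$ takes values in the simplex $\Delta$ of probability vectors in $R^d$, so several arms can be pulled at once. Sections 2.5–2.7 of [16] contrast two uses of this freedom. Deteriorating arms typically have to be pulled together. Diffusion arms with increasing rewards are pulled one at a time, except on a null set of times, and this is attributed to the irregularity of their paths.

Our purpose is to find out how far the second conclusion extends. We keep the arms independent and the rewards functions of the current state, but we let the reward from an arm depend on the states of the other arms as well.

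**1.2.** The simplest instance is the following. A particle in $R^d$ has coordinates $Y_i(t)=W_i(T_i(t))$, where the $W_i$ are independent Brownian motions, and it earns at rate $r(Y(t))$. Formally, the value $u$ satisfies

$$\beta u=r+\tfrac12\max_i\partial_i^2u .$$

The equation suggests that it is enough to pull one arm that attains the maximum. There are no drifts that a mixture of arms could balance, and the reward cannot read the clocks $T_i$. Nevertheless, the suggestion is wrong for every $d\ge 3$. Write $C_b^\infty$ for the bounded smooth functions with bounded derivatives of all orders. Strategies and weak strategies are defined in Section 2.

**THEOREM 1.** *Let the arms be standard Brownian motions starting at $0$. Let $\beta>0$ and $\eta>0$, and let $\alpha\in\Delta$ have at least one zero coordinate. There is a reward $r\in C_b^\infty(R^d)$, common to all arms, for which an optimal strategy $I$ exists, every optimal weak strategy equals $I$ a.s., and*

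$$\beta E\int_0^\infty e^{-\beta t}1\{\dot I(t)=\alpha\}\,dt\ge1-\eta. \tag{1.1}$$

*At almost all other times, $I$ pulls a single arm.*

Thus every rate vector on the boundary of $\Delta$ can be forced. No interior vector can be forced, even for a small fraction of the time.

**THEOREM 2.** *Suppose that the arms have coefficients $\mu_i,\sigma_i\in C_b^\infty(R)$ with $\inf\sigma_i>0$, and that the rewards $r_1,\dots,r_d$ are bounded and continuous on $R^d$.*

*(i) There is an optimal weak strategy $T$ such that, a.s., $\min_i\dot T_i(t)=0$ for almost all $t$.*

*(ii) If $d=2$, there are an optimal (strong) strategy and a Borel set $Q\subset R^2$ such that, a.s. at almost all times, the strategy pulls only arm 1 when the state is in $Q$ and only arm 2 otherwise.*

The largest number of such arms that may have to be pulled together is therefore exactly $d-1$.

**1.3.** Here is an informal account of the example for $d=3$. The reward is maximal precisely on a closed set $K$, built from segments parallel to the axes. A martingale that reaches the end of a segment cannot go back into it, so a network of segments can make the gambler execute a program. The third arm, which moves very little, serves as the memory.

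The program requires arms 1 and 2 to make the same large number of small steps, which takes them nearly equal times. It divides this job into much smaller jobs of the same kind, these are divided again, and so on. With finitely many generations, the smallest jobs could be done one arm at a time. With infinitely many, the two clocks are tied together at every scale and must advance simultaneously.

**1.4.** Bandits in which each reward depends only on its own arm are solved by indices; see Karatzas [11], Mandelbaum [16] and Kaspi and Mandelbaum [12]. Particular switching problems for Brownian motions with a joint terminal payoff were solved in [17] and [20]. For two arms and general two-parameter rewards, Mazziotto and Millet [18] and Dalang [5] proved that optimal strategies exist. Their strategies may pull both arms at once, as they sometimes must when the reward depends on the clocks.

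In control theory, a simultaneous pull is a relaxed control. The usual theorems that dispense with relaxation assume nondegeneracy [3] or convexity [7]. Neither holds here, since the $d$ basic controls have diffusion matrices of rank one and form a finite set. We know of no published example in which relaxation is necessary for driftless Brownian arms and a reward that depends only on their states.

Several of our tools are borrowed. One-way junctions are familiar from bi-martingales [1]. The strategy $I$ is obtained, like that of [16, Theorem 3], from finer and finer sets of points through which it must pass. Theorem 2 uses occupation measures [2, 10], Douglas' criterion for extreme points [6] and, for two arms, the removal of randomization as in [5]. Its main step adapts the method of touching paraboloids [4, 19]. That step is related to the second derivative estimates of Lin [15] and Escauriaza [8], which assume uniform ellipticity.

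**1.5.** Section 2 describes the model. Theorem 1 is proved in Sections 3 and 4, and Theorem 2 in Sections 5–7. The two proofs can be read independently.

## 2. The bandit model with interacting rewards.

**2.1.** Let $W_1,\dots,W_d$ be independent standard Brownian motions. Arm $i$ is the solution of

$$dX_i=\mu_i(X_i)\,ds+\sigma_i(X_i)\,dW_i,\qquad X_i(0)=x^0_i,$$

with coefficients as in Theorem 2. Its generator, acting on the $i$th variable, is $L_i=\frac12\sigma_i^2\partial_i^2+\mu_i\partial_i$. For $s\in R_+^d$, let $F(s)$ be the completed $\sigma$-field generated by $W_i(u)$, $u\le s_i$, $1\le i\le d$. The filtration $F$ is right continuous.

A *strategy*, or *strong strategy*, is a process $T$ whose coordinates are nondecreasing, start at $0$ and satisfy

$$\sum_iT_i(t)=t,\qquad \{T(t)\le s\}\in F(s).$$

By right continuity, an a.s. limit of strategies is a strategy.

A *weak strategy* is defined in the same way on any probability space carrying $W$, with $F$ replaced by a complete right-continuous filtration $G\supset F$. We require that, for each $s$, the family of increments $W_i(s_i+u)-W_i(s_i)$, $u\ge0$, $1\le i\le d$, be independent of $G(s)$.

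The *state* is $Y(t)=(X_i(T_i(t)))_{i\le d}$, and the *value* is

$$V(T)=E\sum_i\int_0^\infty e^{-\beta t}r_i(Y(t))\,dT_i(t).$$

*Optimal* always means that $V$ is maximal among all weak strategies.

**2.2.** Put $M_i(s_i)=X_i(s_i)-\int_0^{s_i}\mu_i(X_i)\,du$. The processes $M_i$, $M_i^2-\int\sigma_i^2(X_i)\,du$ and $M_iM_k$, $i\ne k$, are continuous $d$-parameter $G$-martingales. Optional sampling at bounded stopping points [14] turns them into martingales along $T$, for the filtration $\mathcal G_t=G(T(t))$, as in [16, Lemma 6].

Hence $Y$ is an Itô process with drift $(\mu_i\dot T_i)$ and diagonal diffusion matrix $(\sigma_i^2\dot T_i)$. In particular, for $\varphi\in C_b^\infty(R^d)$,

$$\varphi(Y(t))=E\Big[\sum_i\int_t^\infty e^{-\beta(u-t)}(\beta\varphi-L_i\varphi)(Y(u))\,dT_i(u)\,\Big|\,\mathcal G_t\Big]. \tag{2.1}$$

## 3. A set that forces simultaneous pulls.

**3.1.** Every closed $K\subset R^d$ is the zero set of some nonpositive $r\in C_b^\infty$, obtained by summing small multiples of bump functions. If some strategy keeps $Y$ in $K$, then the optimal weak strategies for $r$ are exactly those that keep $Y$ in $K$ a.s. So Theorem 1 amounts to constructing a suitable $K$.

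If $\alpha$ is a unit vector, a coordinate axis will do. Superfluous arms can be frozen by replacing $K$ with $K\times\{0\}$. We may therefore assume that

$$d=n+1,\qquad n\ge2,\qquad \alpha=(\alpha_1,\dots,\alpha_n,0),\qquad \alpha_1,\dots,\alpha_n>0 .$$

Call arms $1,\dots,n$ the *working arms* and arm $d$ the *register*. Rescale the state so that $X_i=W_i/\sqrt{\alpha_i}$ for $i\le n$, and call $T_i/\alpha_i$ the *work* of arm $i$. As a function of its work, each working arm is a standard Brownian motion.

A point $(x,z)\in R^n\times R$ lies *over* $x$ and has *height* $z$. All segments will be closed and parallel to an axis. They are *vertical* if parallel to the last axis and *horizontal* otherwise. The interior of a segment means its relative interior.

**3.2.** Fix a large integer $N_0$ and let $N_j=4^jN_0$. An arm at $y$ makes a *step of size $\rho$* by running until it first leaves the open *step interval* $(y-\rho,y+\rho)$.

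**DEFINITION.** A *job* $J$ of generation $j$ consists of an *entrance* $(c,h)$, a step size $\rho>0$, a *thickness* $\theta\in(0,\rho]$ and a finite set $\Pi\subset R^n$ of *poles* with $c\in\Pi$. Put $N=N_j$. The *task* of $J$ is that each working arm $i$, starting from $c_i$, make $N$ steps of size $\rho$ and then one step of size $\rho/4$. The possible final positions form the finite set $O(J)\subset R^n$ of *exits*. We require that

$$q_i\ne p_i\qquad\text{for all }q\in O(J),\ p\in\Pi,\ i\le n. \tag{3.1}$$

Since $q_i\in c_i+\rho(\mathbb Z\pm\frac14)$, condition (3.1) excludes only finitely many values of $\rho$. The *cell* of $J$ is the closed cube with center $c$ and half-side $(N+1)\rho$. Its *box* is the product of the cell with $[h-\theta,h+\theta]$.

**3.3.** To each job $J$ we attach a finite tree of *stations*. A station $\nu$ has a location $(x_\nu,h_\nu)$, a thickness $\theta_\nu>0$ and a finite pole set $\Pi_\nu\ni x_\nu$. For the root these are $(c,h)$, $\theta$ and $\Pi\cup O(J)$. Every station carries an *operation* of one of three kinds.

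3.3.A. A horizontal segment that has $(x_\nu,h_\nu)$ in its interior and lies over no point of $\Pi_\nu$ other than $x_\nu$. Its *outcomes* are the projections to $R^n$ of its two endpoints.

3.3.B. A job of generation $j+1$, called a *subjob*, with entrance $(x_\nu,h_\nu)$, pole set $\Pi_\nu$ and thickness at most $\theta_\nu/4$, whose cell is disjoint from $\Pi\cup O(J)$. Its outcomes are its exits.

3.3.C. A *terminal segment*. This is as in 3.3.A, except that its two endpoints lie over points of $O(J)$. They are called *terminal points* of $J$, and the station is a leaf.

In the first two cases, the set $O_\nu$ of outcomes is disjoint from $\Pi_\nu$. Choose distinct numbers $\ell_q\in(\theta_\nu/2,\theta_\nu)$, $q\in O_\nu$, and erect the vertical segments

$$\{q\}\times[h_\nu-\ell_q,\,h_\nu+\ell_q]. \tag{3.2}$$

Their endpoints are the locations of the children of $\nu$. Each child $\nu'$ gets the pole set $\Pi_\nu\cup O_\nu$. The thicknesses of the children are chosen so small that the intervals $[h_{\nu'}-\theta_{\nu'},h_{\nu'}+\theta_{\nu'}]$ are pairwise disjoint and lie in $\{z:\theta_\nu/2<|z-h_\nu|<\theta_\nu\}$.

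**3.4.** We now choose the operations. There are two parameters, $\delta\in(0,\rho/4]$ and a positive integer $D$, which will be fixed for each job in Lemma 6.

Along each branch we record how many steps each working arm has completed and its current step interval $S_i$. When an outcome puts arm $i$ at an endpoint of $S_i$, the step is complete and $S_i$ is replaced by the next step interval, if there is one. Write $x=x_\nu$ for the current position.

A *nudge* of arm $k$ is an operation 3.3.A in direction $k$, of length at most $\delta/\sqrt D$, on which the $k$th coordinate stays in $S_k$. The $k$th coordinates of its endpoints must differ from those of all points of $\Pi_\nu$. A nudge exists whenever arm $k$ has not finished its task.

A *run* of arm $i$ over an open interval containing $x_i$ consists of two successive operations. The first is a nudge of arm $k$, where $k=1$ if $i\ne1$ and $k=2$ if $i=1$. The second, at each resulting child, is the segment in direction $i$ that spans the given interval. It satisfies 3.3.A, because after the nudge no other pole has the current $k$th coordinate.

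Let $\Gamma$ be the set of first coordinates of the points of $\Pi\cup O(J)$. The *main phase* consists of rounds. Each round applies the first of the following rules that is applicable.

3.4.A. If some $x_i$ is within $3\delta$ of an endpoint of $S_i$, run the first such arm over $S_i$.

3.4.B. If $|x_1-y|\le\delta$ for some $y\in\Gamma$, choose such a $y$ and run arm 1 over $(y-2\delta,y+2\delta)$.

3.4.C. Place a subjob whose step size $\rho'$ satisfies (3.1) for the pole set $\Pi_\nu$ and
$$\delta/2\le(N_{j+1}+1)\rho'\le\delta .$$
Its thickness is $\min(\rho',\theta_\nu/4)$.

In 3.4.B, the closure of the interval lies in $S_1$. In 3.4.C, the cell of the subjob lies in $S_1\times\dots\times S_n$ and misses $\Pi\cup O(J)$. Rule 3.4.B applies at the root, so the first operation of every job is a segment.

The main phase stops when some arm has completed $N$ steps, or after $D$ rounds. The *closing phase* then proceeds as follows. Run arms over their step intervals until each has completed exactly $N$ steps. Next run arms $n,n-1,\dots,2$ over their last step intervals. Finally, place the segment in direction 1 that spans the last step interval of arm 1.

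We check that this last segment satisfies 3.3.C. Call a number *final* if it is the second coordinate of an exit of $J$. By (3.1), no point of $\Pi$ has a final second coordinate. Before the last step of arm 2, the second coordinate of each outcome is inherited from its station, or belongs to $c_2+\rho\mathbb Z$, or differs from that of every current pole. By induction it is not final. The last step of arm 2 has two outcomes, with different second coordinates. So the only poles on the line below the last segment are its own station and exits of $J$. The last step interval of arm 1 contains no point of $c_1+\rho(\mathbb Z\pm\frac14)$, and 3.3.C follows.

**3.5.** Let $J_0$ be the job of generation $0$ with entrance $0$, pole set $\{0\}$ and $\theta=\rho=\rho_0$, where $\rho_0$ will be chosen later. Construct its tree, then the trees of its subjobs, and so on.

For a job $J$, let $K(J)$ be the closure of the union of all segments in the trees of $J$ and its descendants. It lies in the box of $J$. It is the union of finitely many compact *pieces*: the segments of the tree of $J$, and the sets $K(J')$ of its subjobs. Define

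$$K=K(J_0)\cup\big(O(J_0)\times R\big).$$

We count the finitely many lines over $O(J_0)$ among the segments.

**LEMMA 3.** *(a) For each job $J$, the set $K(J)$ meets the closure of $K\setminus K(J)$ at most in the entrance and the terminal points of $J$.*

*(b) Near an interior point $y$ of a segment $\gamma$, the set $K$ consists of $\gamma$ and at most one perpendicular segment, which ends at $y$.*

**PROOF.** We first examine the pieces of one job $J$. The operation at $\nu$ lies in $\{|z-h_\nu|\le\theta_\nu/4\}$. These slabs are disjoint for different stations, so different operations are disjoint.

Subjobs and vertical segments lie over no point of $\Pi\cup O(J)$, and $x_\nu\notin\Pi\cup O(J)$ except at the root. Consequently:

3.5.A. The only points of $K(J)$ over $\Pi\cup O(J)$ are the entrance and the terminal points. Each belongs to just one piece, which is a horizontal segment.

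Now consider the vertical segment (3.2), erected at $\nu$ over $q$. Because of its range of heights, it can meet only pieces that belong to $\nu$ or its descendants, or vertical segments erected at ancestors of $\nu$. The other vertical segments among these stand over different points, because outcomes avoid the current poles.

At a descendant $\nu'$ of $\nu$ we have $q\in\Pi_{\nu'}\setminus O(J)$. Use 3.3.A, 3.3.C, or 3.5.A and (3.1) for a subjob. In each case the operation at $\nu'$ has a point over $q$ only if $x_{\nu'}=q$, and that point is the location of $\nu'$. This happens only for the two children at the ends of (3.2). The operation at $\nu$ itself meets (3.2) only in an endpoint or, for a subjob, in terminal points. These are interior points of (3.2).

We prove (a) by induction on the generation. For $J_0$ it follows from 3.5.A. Suppose it holds for $J$, and let $J'$ be a subjob. Since the cell of $J'$ misses $\Pi\cup O(J)$, the set $K(J')$ is at positive distance from $K\setminus K(J)$. By the preceding paragraphs, it meets the other pieces of $J$ only at its entrance and terminal points, and there it meets only the adjoining vertical segment. This proves (a).

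We have now listed all the intersections. An interior point of a horizontal segment lies on at most one other segment, which is vertical and ends there. An interior point of a vertical segment lies on at most one operation, or on $K(J_0)$ in the case of a line. By 3.5.A, that set is locally one horizontal segment ending at the point. This proves (b). □

## 4. Solution to the associated bandit problem.

**4.1.** Discard a null set, so that each $X_i$ is unbounded and is constant on no interval. For $j\ge1$, call an allocation path *$j$-faithful* if its state, starting from the entrance of $J_0$, obeys two rules.

4.1.A. On reaching the interior of a segment of a job of generation less than $j$, it stays on that segment until it first reaches an endpoint. On reaching a line over $O(J_0)$, it stays there forever.

4.1.B. On reaching the entrance of a job of generation $j$, it stays in the box of that job until the task is performed, no working arm being pulled beyond its last step. Rule 4.1.A is suspended meanwhile.

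After 4.1.B, the state is in the interior of one of the segments (3.2). A *$j$-window* is the time interval from the entrance of a job of generation $j$ to the end of the vertical segment that follows it.

**LEMMA 4.** *A $(j+1)$-faithful path is $j$-faithful. For given sample paths of the arms, all $j$-faithful paths have the same $j$-windows and agree outside them. The maximal length of a $j$-window tends to $0$ as $j\to\infty$.*

**PROOF.** Suppose that the state follows a branch of the tree of $J$, staying in the box of each subjob while it is executed. By Section 3.4, arm $i$ remains in its open step interval until a segment brings it to an endpoint. After its last step it does not move, and so it is not pulled. Thus following the tree performs exactly the task of $J$. This gives the first assertion.

The clock vector at the end of a window is determined by the clock vector at its beginning. Indeed, the task determines the clocks of the working arms and the exit $q$, and the register stops when it first leaves $(h-\ell_q,h+\ell_q)$. Between windows, 4.1.A leaves no choice. This gives the second assertion.

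In particular, all faithful paths reach a terminal point of $J_0$ at the same finite time $t^*$. Step sizes decrease by a factor of at least 4 per generation. So during a $j$-window, each arm oscillates by at most $2\cdot4^{1-j}\rho_0$ over a subinterval of $[0,t^*]$. A continuous function that is constant on no interval can do this only over subintervals whose lengths tend uniformly to $0$. □

**4.2.** Let $I^j$ be the $j$-faithful strategy that performs each job of generation $j$ by pulling arms $1,\dots,n$ in turn, with the register at rest. It is a strategy because it makes finitely many pulls, each chosen from the results of earlier ones, and every pull but the last ends at a stopping time.

By Lemma 4, $I^j$ converges uniformly to a strategy $I$. The distance from $K$ of the state under $I^j$ is at most the largest diameter of a box of generation $j$, which tends to $0$. Hence $I$ keeps the state in $K$.

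**PROPOSITION 5.** *A weak strategy that keeps the state in $K$ is a.s. $j$-faithful for every $j$. Consequently it equals $I$.*

**PROOF.** The state $Y$ is a continuous martingale. By Lemma 3(b), the interior of a segment $\gamma$ can be covered by countably many open balls $B$ with the following property. Either $K\cap B=\gamma\cap B$, or there is an affine function that is nonnegative on $K\cap B$ and vanishes there exactly on $\gamma$.

A nonnegative continuous martingale stays at $0$ once it reaches $0$. Apply this to the affine function of $Y$, from each rational time until the next exit from $B$. There are countably many segments, so a.s. the following holds at all times: once $Y$ is in the interior of a segment, it stays on that segment until it reaches an endpoint.

Suppose that $Y$ is at the entrance of a job $J$. Some clock tends to infinity, so $Y$ eventually leaves the compact set $K(J)$. By Lemma 3(a), it leaves from the entrance or from a terminal point. It cannot leave from the entrance, which is interior to a segment in $K(J)$. So $Y$ stays in $K(J)$ until it reaches a terminal point, and it does reach one.

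This holds for every job, and in particular for the subjobs of $J$. Together with the property of segments, it shows that $Y$ follows a branch of the tree of $J$. As in Lemma 4, it then performs the task of $J$. Thus 4.1.A and 4.1.B hold for every $j$, and Lemma 4 gives uniqueness. □

**4.3.** It remains to choose the parameters so that little time is spent on segments. Let $\tau_i(J)$ be the work that arm $i$ needs for the task of $J$. The work for one step of size $\rho$ has mean $\rho^2$ and variance $\frac23\rho^4$. Hence, given the past at the entrance,

$$E\tau_i(J)=w(J):=(N+\tfrac1{16})\rho^2,\qquad \operatorname{Var}\tau_i(J)\le w(J)^2/N. \tag{4.1}$$

By Lemma 4, such quantities can be computed under the strategies $I^j$. Only the ordinary strong Markov property of the arms is needed.

**LEMMA 6.** *Let $A$ be the sum of $w(J')$ over the subjobs $J'$ that are met while $J$ is executed. The parameters $\delta$ and $D$ of $J$ can be chosen so that*

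$$EA\ge(1-dN^{-1/2})\,w(J).$$

*The choice does not depend on the trees later given to the subjobs.*

**PROOF.** The outcome of a subjob and the work done in it depend only on its task. So its tree plays no role below.

Let $\xi_i$ be the work that arm $i$ needs for its first $N$ steps, and let $u_i\le\xi_i$ be its work in the main phase. Write

$$u_i=\sum_{J'}\tau_i(J')+v_i,$$

where $v_i$ is the work done on segments. By (4.1), $EA\le Eu_i\le N\rho^2$. The centered variables $\tau_i(J')-w(J')$ are martingale differences, and $w(J')\le\delta^2$. Therefore

$$E\Big(\sum_{J'}\tau_i(J')-A\Big)^2\le\delta^2N\rho^2 .$$

There are three contributions to $Ev_i$.

- There are at most $D$ nudges, and together they contribute at most $\delta^2$.
- Arm $i$ makes at most $N$ runs of type 3.4.A, each with mean work at most $3\delta\cdot2\rho$.
- During runs of type 3.4.B, arm 1 is in a fixed set of length at most $4\delta\,\#\Gamma$. By Tanaka's formula, its expected local time at any point up to $\xi_1$ is at most $N\rho$. These runs contribute at most $4\delta N\rho\,\#\Gamma$.

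It follows that

$$E|u_i-A|\to0\quad\text{as }\delta\downarrow0,\text{ uniformly in }D. \tag{4.2}$$

A round of type 3.4.B or 3.4.C gives arm 1 conditional mean work at least $c_\delta=\delta^2/(2N_{j+1}+2)^2$. So the expected number of rounds is at most $nN+N\rho^2/c_\delta$. For fixed $\delta$, the event $H$ that all $D$ rounds are used therefore has probability tending to $0$ as $D\to\infty$.

Off $H$, some arm has $u_i=\xi_i$. Hence

$$EA\ge E\min_i\xi_i-E[\xi_1;H]-\sum_iE|u_i-A| .$$

Each $\xi_i$ has mean $N\rho^2$ and variance at most $N\rho^4$, so

$$E\min_i\xi_i\ge(N-n\sqrt N)\rho^2>(1-dN^{-1/2})\,w(J).$$

Choose first $\delta$ small, using (4.2), and then $D$ large. □

**4.4. PROOF OF THEOREM 1.** Choose the parameters generation by generation according to Lemma 6. Existence and uniqueness of the optimal strategy follow from Sections 3.1 and 4.2.

The *period* of a job $J$ met by $I$ is the time interval from its entrance to its terminal point. Denote its length by $|J|$ and the increment of $I$ over it by $I(J)$. Let $U_j$ be the union of the periods of generation $j$, and let $U=\bigcap_jU_j$. The complement of $U$ is a countable union of intervals, on each of which the state moves along one segment. So a single arm is pulled at almost every time outside $U$.

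Put $w_0=w(J_0)$ and

$$s_j=E\sum_Jw(J)=E\sum_J\tau_1(J),$$

where the sums are over the jobs of generation $j$ that are met. Take $N_0>4d^2$. Lemma 6 gives $s_{j+1}\ge(1-dN_j^{-1/2})s_j$, and therefore

$$(1-2dN_0^{-1/2})\,w_0\le s_j\le w_0. \tag{4.3}$$

The coordinates of $I(J)$ are $\alpha_i\tau_i(J)$, $i\le n$, and the time $\tau_d(J)$ given to the register. The register stays within $\theta$ of its initial height, so $E\tau_d(J)\le\theta^2\le w(J)/N$. With (4.1), this gives

$$E\big\|I(J)-|J|\alpha\big\|_1\le 2\sum_{i\le n}\alpha_iE|\tau_i(J)-w(J)|+2E\tau_d(J)\le4w(J)N^{-1/2},$$

where the expectations are conditional on the past at the entrance.

If $t\in U$ and $I$ is differentiable at $t$, then $I(J)/|J|\to\dot I(t)$ along the periods that contain $t$. By Fatou's lemma,

$$E\int_U\|\dot I(t)-\alpha\|_1\,dt\le\liminf_{j\to\infty}4s_jN_j^{-1/2}=0 .$$

Thus $\dot I=\alpha$ almost everywhere on $U$. It follows that the Lebesgue measure of $U$ satisfies

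$$E|U|=\alpha_1^{-1}E\int_UdI_1=\lim_js_j .$$

Since $Et^*\le(1+1/N_0)w_0$, we obtain from (4.3) that

$$\beta E\int_0^\infty e^{-\beta t}1\{t\notin U\}\,dt\le\beta w_0\big(N_0^{-1}+2dN_0^{-1/2}\big)+Ee^{-\beta t^*}.$$

Fix $w_0$ with $e^{-\beta w_0}<\eta$, and let $N_0\to\infty$, adjusting $\rho_0$ to keep $w_0$ fixed. By (4.1), $t^*\to w_0$ in probability. The right side is therefore less than $\eta$ for large $N_0$, which proves (1.1). □

## 5. Occupation measures.

**5.1.** We return to the general arms of Section 2. A weak strategy has *occupation measures*

$$m_i^T(B)=E\int_0^\infty e^{-\beta t}1_B(Y(t))\,dT_i(t),$$

and $V(T)=\sum_i\int r_i\,dm_i^T$. By (2.1), $m^T$ belongs to the set $\mathcal M$ of $d$-tuples of finite nonnegative measures that satisfy

$$\sum_i\int(\beta\varphi-L_i\varphi)\,dm_i=\varphi(x^0)\qquad\text{for all }\varphi\in C_b^\infty. \tag{5.1}$$

Write $\bar m=\sum_im_i$. Taking $\varphi=1$ gives $\bar m(R^d)=1/\beta$. Rescalings of a nonnegative function that vanishes near $0$ and equals 1 near infinity show that $\mathcal M$ is tight. Thus $\mathcal M$ is convex and weakly compact.

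The two lemmas of this section are versions of familiar facts [2, 6, 10]. We prove them in the form needed here.

**LEMMA 7.** *Every extreme point of $\mathcal M$ equals $m^T$ for a weak strategy $T$.*

**PROOF.** Take any bounded continuous rewards. Let $u(x)$ be the supremum of $V$ over strong strategies when the arms start at $x$. Solutions of the arm equations depend continuously on $x$, in probability and uniformly on compact time sets. Hence the value of a strategy, regarded as a functional of $W$, is continuous in $x$, uniformly over strategies. So $u$ is continuous, and nearly optimal strategies can be chosen to be constant on the sets of a countable Borel partition.

Let $P_t^i$ be the semigroup of arm $i$, acting on the $i$th variable. Pulling arm $i$ for time $t$ and then continuing nearly optimally gives

$$u\ge\int_0^te^{-\beta s}P_s^ir_i\,ds+e^{-\beta t}P_t^iu .$$

The semigroups commute, and $P_\varepsilon=P_\varepsilon^1\cdots P_\varepsilon^d$ maps bounded continuous functions into $C_b^\infty$. Apply $P_\varepsilon$ and differentiate at $t=0$ to get $(\beta-L_i)P_\varepsilon u\ge P_\varepsilon r_i$. Insert $P_\varepsilon u$ in (5.1) and let $\varepsilon\downarrow0$. The result is

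$$\sum_i\int r_i\,dm_i\le u(x^0)\qquad\text{for all }m\in\mathcal M.$$

Since the rewards were arbitrary, $\mathcal M$ is the closed convex hull of the occupation measures of strong strategies. By Milman's converse to the Krein–Milman theorem, an extreme point $m$ is a limit of such measures $m^{T^k}$.

The paths of $T^k$ are uniformly Lipschitz. So along a subsequence, $(W,X,T^k)$ converges in law to some $(W,X,T)$. For bounded continuous $f$, the integral $\int e^{-\beta t}f(Y)\,dT_i$ is a bounded continuous functional of $(X,T)$. Hence $m^T=m$.

To see that $T$ is a weak strategy, let $G^0(s)$ be generated by $F(s)$ and the variables $f(T(t))$, where $t\ge0$ and $f$ is continuous and vanishes outside $\prod_i[0,s_i)$. For $T^k$, these variables are $F(s)$-measurable. Independence passes to limits in law, so the increments of $W$ after $s$ are independent of $G^0(s)$. The right-continuous regularization of $G^0$ has the properties required in Section 2.1. □

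**5.2.** Fix an extreme point $m$ and a weak strategy $T$ with $m^T=m$.

**LEMMA 8.** *(a) For bounded Borel $f_1,\dots,f_d$, there are $\varphi_n\in C_b^\infty$ such that $\beta\varphi_n-L_i\varphi_n\to f_i$ in $L^1(m_i)$ for every $i$.*

*(b) There is a Borel function $a:R^d\to\Delta$ such that $\dot T(t)=a(Y(t))$ for $dt\times P$-almost all $(t,\omega)$. In particular, $m_i=a_i\bar m$.*

**PROOF.** If (a) fails, the Hahn–Banach theorem gives a nonzero $(h_i)\in\prod_iL^\infty(m_i)$, with $|h_i|\le1$, that annihilates all the vectors $(\beta\varphi-L_i\varphi)_i$. Then both tuples $((1\pm h_i)m_i)_i$ belong to $\mathcal M$, contrary to extremality.

For (b), let $\mathcal H$ be the space of bounded processes that are $dt\times P$-a.e. equal to a Borel function of $Y(t)$. By (a) and (2.1), the optional version of

$$E\Big[\sum_i\int_t^\infty e^{-\beta(u-t)}f_i(Y(u))\,dT_i(u)\,\Big|\,\mathcal G_t\Big]$$

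is an a.e. limit of a subsequence of $\varphi_n(Y(t))$. So it belongs to $\mathcal H$.

First take $f_i=1$ and the other functions zero. Then repeatedly take all $d$ functions equal to the function just obtained. This shows that

$$E\Big[\int_0^\infty k(u)\dot T_i(t+u)\,du\,\Big|\,\mathcal G_t\Big]\in\mathcal H$$

whenever $k(u)$ is a polynomial times $e^{-\beta u}$. Such kernels are dense in $L^1(0,\infty)$, so we may take $k=\varepsilon^{-1}1_{[0,\varepsilon]}$. Let $\varepsilon\downarrow0$. Since $\dot T_i$ is a.e. a left derivative and hence adapted, we get $\dot T_i\in\mathcal H$. □

## 6. One arm can always rest.

**6.1.** A continuous linear functional attains its maximum over $\mathcal M$ at an extreme point. In view of Lemma 7, Theorem 2(i) follows from the next result.

**PROPOSITION 9.** *In Lemma 8, $\min_ia_i=0$ $\bar m$-almost everywhere.*

The proof occupies this section. Suppose that the assertion fails. Then for some $\kappa>0$, the set $S=\{\min_ia_i\ge\kappa\}$ has positive $\bar m$-measure.

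By Krylov's estimate [13, Chapter 2], an Itô process with bounded coefficients a.s. spends zero time in a given Lebesgue null set while its diffusion matrix is nonsingular. So $\bar m$ is absolutely continuous on $S$. Removing an $\bar m$-null set, we may assume that $\bar m$ and Lebesgue measure $|\cdot|$ are equivalent on $S$.

Put $L=\sum_ia_iL_i$. Apply Lemma 8(a) with $f_1=a_21_S$, $f_2=-a_11_S$ and the other $f_i$ zero. Along a subsequence,

$$g_n:=\beta\varphi_n-L\varphi_n\to0\quad\text{in }L^1(\bar m), \tag{6.1}$$

$$(L_2-L_1)\varphi_n\to a_1+a_2\ge2\kappa\quad\text{Lebesgue-a.e. on }S. \tag{6.2}$$

We shall show that (6.1) and (6.2) are incompatible.

Let $|\mu_i|\le\bar\mu$ and $0<\underline\sigma\le\sigma_i\le\bar\sigma$ for all $i$. Define

$$b=\bar\sigma^2+2,\qquad\Lambda=\frac{2b}{\kappa\underline\sigma^2},\qquad\lambda=\frac{2(\bar\sigma^2\Lambda+\bar\mu)}{\kappa},\qquad c_0=(4\Lambda)^{-d}.$$

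Fix an integer $M>2/c_0$, and let $\eta_0=\min(c_0/4,\,1/(200b))$.

**6.2.** We first find a ball in which the state spends nearly all its time in $S$.

**LEMMA 10.** *There is a time $t_0$ with the following property. For all sufficiently small $R$, there are an open ball $B$ of radius $R$ and an event $A\in\mathcal G_{t_0}$ of positive probability such that $Y(t_0)$ is within $R/10$ of the center of $B$ on $A$, and*

$$|B\setminus S|\le\eta_0|B|,\qquad E\Big[\int_{t_0}^\tau1\{Y(t)\notin S\}\,dt\,\Big|\,A\Big]\le\eta_0R^2 .$$

*Here $\tau$ is the first exit time from $B$ after $t_0$.*

**PROOF.** By the Lebesgue density theorem and Fubini's theorem, there is a $t_0$ for which $P(Y(t_0)\in S)>0$ and, a.s. on this event, two things hold: $Y(t_0)$ is a density point of $S$, and $t_0$ is a density point of $\{t:Y(t)\in S\}$.

Let $\zeta$ be the exit time from the ball of radius $2R$ around $Y(t_0)$. For small $R$, the drift of $|Y-Y(t_0)|^2$ before $\zeta$ is at least $\underline\sigma^2/2$. So the conditional expected remaining time until $\zeta$ is always at most $CR^2$, and $E(\zeta-t_0)^2\le2C^2R^4$. It follows that

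$$\xi_R=R^{-2}\int_{t_0}^\zeta1\{Y(t)\notin S\}\,dt\to0\quad\text{in }L^1\text{ on }\{Y(t_0)\in S\}.$$

Let $A_0$ be the event that $Y(t_0)\in S$ and that the complement of $S$ fills at most a fraction $2^{-d}\eta_0$ of this ball. For small $R$, we have $P(A_0)>0$ and $E[\xi_R\mid A_0]\le\eta_0$.

Partition $A_0$ according to the position of $Y(t_0)$ in a grid of cubes of diameter $R/10$. Some part $A$ of positive probability has $E[\xi_R\mid A]\le\eta_0$. Center $B$ in the corresponding cube. □

Fix such an $R\le1$ with $\beta R^2+3\bar\mu R\le\frac12$, and take the center of $B$ as the origin.

**6.3.** Write $\varphi=\varphi_n$ and $g=g_n$. For $k=1,\dots,M$ and $t\ge t_0$, let $Z_k$ be the right-continuous version of

$$Z_k(t)=E\Big[\int_t^\infty e^{-\beta(s-t)}\Big(b\,1\{s<\tau,\ Y(s)\notin S\}+\lambda(M|g|+kg)(Y(s))\Big)ds\,\Big|\,\mathcal G_t\Big].$$

Both terms in the integrand are nonnegative. By (2.1), $Z_k-Z_l=(k-l)\lambda\varphi(Y)$. Using (6.1), (6.2) and Lemma 10, fix $n$ so large that

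$$E[Z_k(t_0)\mid A]\le R^2/100\quad\text{for all }k,\qquad|B\setminus B'|\le2\eta_0|B|, \tag{6.3}$$

where $B'=\{x\in B:(L_2-L_1)\varphi(x)>\kappa\}$.

Call a continuous function $f$ on $R^d$ a *minorant* of $Z_k$ if, a.s. on $A$, we have $f(Y(t))\le Z_k(t)$ for all $t\in[t_0,\tau]$. Let $u_k$ be the supremum of the minorants. It is lower semicontinuous, with values in $[0,\infty]$, and

$$u_k=u_l+(k-l)\lambda\varphi. \tag{6.4}$$

By Lindelöf's theorem, countably many minorants have the same supremum. Hence $u_k(Y(t))\le Z_k(t)$ on $[t_0,\tau]$, a.s. on $A$. In particular, (6.3) shows that $u_k(y)\le R^2/100$ at some point with $|y|\le R/10$.

Put $v_k(x)=u_k(x)+|x|^2$. A *contact point of slope $p$* is a minimizer of $v_k(x)-p\cdot x$. For $|p|\le R/2$, the minimum is at most $7R^2/100$, while the function is at least $R^2/2$ outside $B$. Also $p\cdot x-|x|^2\le R^2/16$. So contact points of such slopes exist and satisfy

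$$x\in B,\qquad0\le u_k(x)\le R^2. \tag{6.5}$$

The next lemma uses the penalty on time outside $S$ in place of ellipticity.

**LEMMA 11.** *Let $x$ be a contact point of slope $p$, where $|p|\le R/2$. Let $\psi$ be a convex quadratic polynomial with $\psi(x)=v_k(x)$, $\nabla\psi(x)=p$ and $\psi\le v_k$ near $x$. Then $\|\nabla^2\psi\|\le\Lambda$.*

**PROOF.** Suppose not, and put $\chi=\psi-|\cdot|^2$. By (6.5), $\chi(x)\le R^2$ and $|\nabla\chi(x)|\le3R$. Choose a closed ball in $B$, with center $x$ and radius $\varepsilon$, on which $\chi\le u_k$ and $\beta\chi+\bar\mu|\nabla\chi|\le1$.

The second-order part of $L\psi$ is nonnegative everywhere. On $S$ it is at least $\frac12\kappa\underline\sigma^2\Lambda=b$. The second-order part of $L|\cdot|^2$ is at most $\bar\sigma^2$. So on the small ball,

$$L\chi-\beta\chi+b1_{S^c}\ge b-\bar\sigma^2-1=1 .$$

Fix $t\ge t_0$, and let $\zeta$ be the next exit time from the small ball. On $A\cap\{t<\tau,\ |Y(t)-x|<\varepsilon/2\}$, the definition of $Z_k$ and Itô's formula give

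$$\begin{aligned}
Z_k(t)&\ge E\Big[\int_t^\zeta e^{-\beta(s-t)}b1_{S^c}(Y(s))\,ds+e^{-\beta(\zeta-t)}\chi(Y(\zeta))\,\Big|\,\mathcal G_t\Big]\\
&\ge\chi(Y(t))+E\Big[\int_t^\zeta e^{-\beta(s-t)}ds\,\Big|\,\mathcal G_t\Big].
\end{aligned}$$

The last term is at least a constant $c>0$ that does not depend on $t$ or $\omega$. This follows from Itô's formula for $\varepsilon^2-|\cdot-x|^2$, because the coefficients are bounded.

By right continuity, the bound $Z_k\ge\chi(Y)+c$ holds simultaneously at all such times. Let $f$ be continuous with $0\le f\le1$, $f(x)=1$ and $f(y)=0$ for $|y-x|\ge\varepsilon/2$. Since $Z_k\ge0$, the function $f\cdot(\chi+c)$ is a minorant. Its value at $x$ is $u_k(x)+c$, a contradiction. □

**6.4.** Let $C_k$ be the compact set of contact points of $v_k$ with slopes $|p|\le R/4$.

**LEMMA 12.** *Each $x\in C_k$ has a unique such slope $p_k(x)$, and*

$$0\le v_k(x')-v_k(x)-p_k(x)\cdot(x'-x)\le\Lambda|x'-x|^2,\qquad x,x'\in C_k. \tag{6.6}$$

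*Moreover, $|C_k|\ge c_0|B|$.*

**PROOF.** The function $v^*(p)=\max_x(p\cdot x-v_k(x))$ is finite and convex. Contact points of slope $p$ are subgradients of $v^*$ at $p$.

By Alexandrov's theorem, $v^*$ has a second-order Taylor expansion at almost every $p$. The Hessian $H$ in that expansion is the density of the absolutely continuous part of the nonnegative distributional Hessian [9, Chapter 6]. Take such a $p$ with $|p|<R/2$. Its contact point is $x=\nabla v^*(p)$.

Let $H_\varepsilon=H+\varepsilon\,\mathrm{Id}$. For small $q$ and all $h$,

$$v_k(x+h)\ge(p+q)\cdot(x+h)-v^*(p+q)\ge v_k(x)+p\cdot h+q\cdot h-\tfrac12q\cdot H_\varepsilon q .$$

Choosing $q=H_\varepsilon^{-1}h$ shows that Lemma 11 applies to a quadratic with Hessian $H_\varepsilon^{-1}$. Letting $\varepsilon\downarrow0$ gives $H\ge\Lambda^{-1}\mathrm{Id}$.

Thus $v^*(p)-|p|^2/(2\Lambda)$ is convex on $\{|p|<R/2\}$. It follows that contact points $x,x'$ with slopes $p,p'$ in this ball satisfy

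$$|p-p'|\le\Lambda|x-x'| .$$

So $p_k$ is a well-defined $\Lambda$-Lipschitz map from $C_k$ onto the closed ball of radius $R/4$, and $|C_k|\ge c_0|B|$. Finally, the middle expression in (6.6) lies between $0$ and $(p_k(x')-p_k(x))\cdot(x'-x)$, by the definition of contact points. □

**6.5. PROOF OF PROPOSITION 9.** Let $k\ne l$, and let $x\in C_k\cap C_l$ be a density point of this intersection. By (6.4) and (6.6),

$$\big|(k-l)\lambda\,(\varphi(x+h)-\varphi(x))-(p_k(x)-p_l(x))\cdot h\big|\le\Lambda|h|^2$$

whenever $x+h\in C_k\cap C_l$. Such points approach $x$ from every direction. Taylor's formula therefore gives

$$\lambda|\nabla\varphi(x)|\le R/2\le1,\qquad\lambda\|\nabla^2\varphi(x)\|\le2\Lambda .$$

By the choice of $\lambda$, we have $|(L_2-L_1)\varphi(x)|\le\kappa$, so $x\notin B'$.

The $M$ sets $C_k\cap B'$ are thus pairwise disjoint up to null sets. By (6.3) and Lemma 12, each has measure at least $c_0|B|/2$. They all lie in $B$, which is impossible because $M>2/c_0$. □

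## 7. Two-armed bandits.

**7.1.** We now prove Theorem 2(ii). Let $d=2$, and let $T$ be an optimal weak strategy with an extreme occupation measure. By Proposition 9, the set $Q=\{a_1=1\}$ satisfies

$$m_1^T(Q^c)=m_2^T(Q)=0. \tag{7.1}$$

Take a regular conditional law of $T$ given $W$. Let $H_t$ be the resulting conditional distribution function of $T_1(t)$. For $0<v<1$, define

$$T_1^v(t)=\inf\{s\ge0:H_t(s)\ge v\},\qquad T_2^v(t)=t-T_1^v(t).$$

For $t\le t'$, the inequalities $T_1(t)\le T_1(t')\le T_1(t)+t'-t$ pass to quantiles. So both coordinates of $T^v$ are nondecreasing.

For $0\le s\le t$, the event $\{T_1(t)\le s\}$ says that the path of $T$ meets $[0,s]\times\{t-s\}$. By continuity of $T$ and right continuity of $G$, it belongs to $G(s,t-s)$. The later increments of $W$ are independent of this $\sigma$-field, so $H_t(s)$ is $F(s,t-s)$-measurable. Hence

$$\{T_1^v(t)\le s\}=\{H_t(s)\ge v\}\in F(s,t-s).$$

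The event $\{T^v(t)\le(s_1,s_2)\}$ equals $\{t-s_2\le T_1^v(t)\le s_1\}$. It is empty unless $s_1+s_2\ge t$, and in that case it belongs to $F(s_1,s_2)$ by right continuity. Thus each $T^v$ is a strong strategy.

**7.2.** Let $\vartheta(s)=\inf\{t:T_1(t)>s\}$. For bounded Borel $f$,

$$\int_0^\infty e^{-\beta t}f(Y(t))\,dT_1(t)=\int_0^\infty e^{-\beta\vartheta(s)}f\big(X_1(s),X_2(\vartheta(s)-s)\big)\,ds,$$

where the integrand is $0$ if $\vartheta(s)=\infty$. Since $\{\vartheta(s)\ge t\}=\{T_1(t)\le s\}$, the conditional expectation of this integral given $W$ depends only on the functions $H_t$. The same is true for arm 2.

If $v$ is uniform on $(0,1)$ and independent of $W$, then $T_1^v(t)$ also has conditional distribution function $H_t$. Therefore

$$m^T=\int_0^1m^{T^v}\,dv .$$

For almost every $v$, the strategy $T^v$ is consequently optimal and satisfies (7.1). This completes the proof of Theorem 2. □

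## 8. Future research.

**8.1.** The reward in Theorem 1 is smooth, but its zero set has structure at every scale. We do not know whether a real analytic reward can force Brownian arms to be pulled simultaneously. Nor do we know whether (1.1) can hold with $\eta=0$ when $\alpha$ is not a unit vector.

**8.2.** For $d\ge3$, Theorem 2 provides only a weak strategy, because the quantile argument of Section 7 needs the possible values of $T(t)$ to be totally ordered. Suppose that a strong optimal strategy exists. It would be of interest to know whether one can then always be found that leaves some arm at rest at almost every time.
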